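# Sorted distribution estimation by Gaussian deconvolution: A short proof of the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Han, Jiao and Weissman on estimating a discrete distribution up to permutation. A classical identity converts a Poisson count exactly into the absolute value of a Gaussian observation. A single deconvolution kernel then yields an explicit estimator, with no localization, polynomial approximation or convex programming. The lower bound uses one prior and one contour shift for all sample sizes. The same argument closes the $n^\epsilon$ gap in the original theorem: with $n$ samples and $S$ symbols, the minimax risk is of order $1\wedge\sqrt{S/(n\ln(e+S^3/n))}$.

## 1 Introduction and Main Results

Let $P=(p_1,\dots,p_S)$ belong to the probability simplex $\mathcal M_S$, and let $P^<$ list its entries in increasing order. From $n$ independent draws from $P$, one wishes to recover $P^<$. The quantity of interest is the minimax risk
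$$R(n,S)\triangleq\inf_{\hat P}\sup_{P\in\mathcal M_S}\mathbb E_P\|\hat P-P^<\|_1,\qquad n,S\ge2 .$$
An estimator that does not know $S$ may return a sorted vector of another length, in which case the shorter vector is padded on the left with zeros. This does not change $R(n,S)$, since keeping only the $S$ largest entries never increases the loss.

The vector $P^<$ determines every symmetric functional of $P$, and Valiant and Valiant (2011) discovered that it can be learned from fewer than $S$ samples. Han, Jiao and Weissman (2018), henceforth HJW, determined $R(n,S)$ up to a factor $n^\epsilon$ in one term.

Two kinds of optimal estimator are closest to this work. The first matches moments locally. HJW split the sample, partition $[0,1]$, and solve a convex program on each interval. Their analysis combines Jackson's inequality, bounds on polynomial coefficients and estimates for Charlier polynomials. Han and Shiragur (2021) remove the sample splitting and obtain exponential concentration, by smoothly piecing together local polynomials.

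The second kind maximizes a likelihood. Han and Shiragur analyze the profile maximum likelihood estimator by comparing it with their moment estimator. Ma and Yang (2025) analyze the nonparametric maximum likelihood estimator of a Poisson mixture, with tools that include a Hellinger bound from metric entropy and polynomial approximation.

The converse in HJW has two parts. One imports the lower bound of Jiao, Han and Weissman (2018) for estimating the $L_1$ distance, which rests on best polynomial approximation. The other is a separate application of Fano's inequality.

**Question 1.** *Can both bounds be proved directly, each by one construction valid for all $n$ and $S$?*

They can, by working with $\theta_i=\sqrt{np_i}$ in place of $p_i$. Write
$$f_k(z)\triangleq e^{-z^2/2}\,\frac{(z^2/2)^k}{k!},\qquad k=0,1,2,\dots,$$
so that $(f_k(\theta))_k$ is the law $\mathsf{Poi}(\theta^2/2)$. The upper bound rests on the fact that a sample from this law can be randomized into $|\theta+Z|$, with $Z$ standard normal. The lower bound rests on the identity
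$$\sum_k|f_k(z)|=e^{(|z|^2-\operatorname{Re}z^2)/2}=e^{(\operatorname{Im}z)^2},\qquad z\in\mathbb C. \tag{1}$$
Neither fact depends on the size of $\theta$, so small and large probabilities need no separate treatment.

Throughout, put
$$v\triangleq\sqrt{\frac Sn}\wedge n^{-1/3},\qquad L\triangleq\ln\Big(e+\frac{S^3}{n}\Big).$$
The main theorem of HJW reads $R(n,S)\asymp\sqrt{S/(n\ln n)}+\tilde\Theta(v)$. We state it in the explicit form given by their achievability and converse theorems.

**Theorem 1 (Han, Jiao and Weissman).** *Fix $c,\epsilon>0$ and let $n\ge cS/\ln S$. Then*
$$R(n,S)\gtrsim_c\sqrt{\frac{S}{n\ln n}}+v .$$
*Moreover, an estimator $\hat P$ that does not use $S$ satisfies*
$$\sup_{P\in\mathcal M_S}\mathbb E_P\|\hat P-P^<\|_1\lesssim_{c,\epsilon}\sqrt{\frac{S}{n\ln n}}+n^\epsilon v .$$

If the bandwidth of our estimator is allowed to depend on $S$, the same proof gives the exact order. We are not aware of an earlier statement of this result.

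**Theorem 2.** *For all $n,S\ge2$,*
$$R(n,S)\asymp1\wedge\sqrt{\frac{S}{n\ln(e+S^3/n)}} .$$

Thus, for $S\le n$, the risk is of smaller order than $\sqrt{S/n}$ exactly when $S/n^{1/3}\to\infty$. Taking $S\asymp n^{1/3+3\epsilon}$ also shows that the constant in Theorem 1 must depend on $\epsilon$.

Several ideas in the proof come from earlier work.

- The randomization is the classical representation of the noncentral chi-squared law as a Poisson mixture; see Baringhaus and Grübel (2022).
- Deconvolution kernels are due to Carroll and Hall (1988) and Stefanski and Carroll (1990).
- Our bounds follow the pattern of Dedecker and Michel (2013), who solve Gaussian deconvolution under Wasserstein loss using a band-limited kernel and the oscillating perturbations of Fan (1991, 1993). Rigollet and Weed (2019) treat the recovery of a sorted vector under additive noise as a deconvolution problem.
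- Complex analysis has been applied to Poisson mixtures by Polyanskiy and Wu (2019) and by Teh and Polyanskiy (2023). Priors on approximately normalized vectors appear in Wu and Yang (2016).

What we add is the transfer of the deconvolution approach to the multinomial problem, with estimates uniform in $n$ and $S$. No result of these papers is assumed. The separate results of HJW on plug-in estimation of functionals are not treated here.

Section 2 constructs the estimator and states its risk bound. Section 3 states the lower bound and deduces Theorems 1 and 2. Appendices A and B prove the two bounds, and Appendix C proves the five lemmas they use.

*Notation:* We write $a\wedge b=\min\{a,b\}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ is absolute unless subscripts indicate otherwise, and $a\asymp b$ means $a\lesssim b\lesssim a$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normal, with density $\varphi$. The imaginary unit is $\mathrm i$.

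## 2 Estimator Construction

### 2.1 Sorted Vectors and Counting Functions

For a function $F$ on $(0,\infty)$ and $a\in\mathbb R$, define
$$\|F\|\triangleq\int_0^\infty|F(x)|\,2x\,dx,\qquad H_a(x)\triangleq\mathbb 1(|a|>x).$$
Then
$$\|H_a-H_b\|=|a^2-b^2| . \tag{2}$$
With $\theta_i=\sqrt{np_i}$, the *counting function* $F\triangleq\sum_{i=1}^SH_{\theta_i}$ encodes $P^<$. Any estimate of $F$, monotone or not, can be rounded to an estimate of $P^<$.

**Lemma 1.** *Let $\hat F$ be bounded with $\|\hat F\|<\infty$. Let $\hat P$ list in increasing order the nonzero numbers among*
$$q_j\triangleq\frac1n\big\|\mathbb 1(\hat F>j-\tfrac12)\big\|,\qquad j=1,2,\dots$$
*Then $\|\hat P-P^<\|_1\le\frac2n\|\hat F-F\|$.*

### 2.2 From Poisson Counts to Gaussian Deconvolution

Let $\varphi_k(y)\triangleq y^{2k}\varphi(y)/\mathbb EZ^{2k}$, a probability density on $\mathbb R$.

**Lemma 2.** *If $N\sim\mathsf{Poi}(\theta^2/2)$ and $Y$ has density $\varphi_N$ given $N$, then $|Y|$ has the same law as $|\theta+Z|$.*

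It remains to remove the Gaussian noise. Fix once and for all a real, even, $C^\infty$ function $\kappa$ supported on $[-1,1]$ with $\kappa(0)=1$. For an inverse bandwidth $\omega\ge1$, set
$$K(u)\triangleq\frac1{2\pi}\int\kappa(s)e^{\mathrm isu}\,ds,\qquad D(u)\triangleq\frac1{2\pi}\int\kappa(s/\omega)\,e^{s^2/2}e^{\mathrm isu}\,ds .$$
Both are real, even Schwartz functions, and $\int K=1$.

**Lemma 3.** *We have $(D*\varphi)(u)=\omega K(\omega u)$ and $\int(1+u^2)|D(u)|\,du\lesssim e^{\omega^2}$.*

Define the following functions of $x$:
$$T_y\triangleq\int H_{y+u}\,D(u)\,du,\qquad G_k\triangleq\int T_y\,\varphi_k(y)\,dy .$$
They are bounded by $\int|D|$, and they have finite norm because $\|H_a\|=a^2$. Since $D$ is even, $T_y$ depends on $y$ only through $|y|$.

### 2.3 Final Estimator

The estimator $\hat P_\omega$ is defined in three steps.

1. Draw $M\sim\mathsf{Poi}(n/2)$. If $M>n$, return the zero vector. Otherwise let $N_i$ count the occurrences of symbol $i$ among the first $M$ samples.
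2. Form $\hat F\triangleq\sum_i(G_{N_i}-G_0)$.
3. Round $\hat F$ as in Lemma 1.

An unseen symbol contributes zero in Step 2, so for a given $\omega$ the procedure does not use $S$.

**Theorem 3.** *For all $n,S\ge2$ and $\omega\ge1$,*
$$\sup_{P\in\mathcal M_S}\mathbb E_P\|\hat P_\omega-P^<\|_1\lesssim\sqrt{\frac{S}{n\omega^2}}+\frac{S}{n\omega^2}+e^{\omega^2}\Big(1+\frac Sn\Big)v .$$

## 3 Minimax Rates

The converse to Theorem 3 is the following.

**Theorem 4.** *For all $n,S\ge2$, we have $R(n,S)\gtrsim1\wedge\sqrt{S/(nL)}$.*

The main results now follow by choosing $\omega$. We use the relation
$$v=\sqrt{S/n}\,\big(\max\{1,S^3/n\}\big)^{-1/6}\asymp\sqrt{S/n}\;e^{-L/6}. \tag{3}$$

*Proof of Theorem 1.* Since $n\ge cS/\ln S\ge c\sqrt S$, we have $\ln S\lesssim_c\ln n$. Hence $S\lesssim_cn\ln n$ and $L\lesssim_c\ln n$, and Theorem 4 gives $R(n,S)\gtrsim_c\sqrt{S/(n\ln n)}$. It also gives $R(n,S)\gtrsim v$, by (3) and $v\le1$.

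For the upper bound, take $\omega^2=1+\frac\epsilon2\ln n$, which does not involve $S$. As $S\lesssim_c n\ln n$, the first two terms in Theorem 3 are $\lesssim_{c,\epsilon}\sqrt{S/(n\ln n)}$. The third is $\lesssim_cn^{\epsilon/2}(\ln n)\,v\lesssim_\epsilon n^\epsilon v$. ∎

*Proof of Theorem 2.* By Theorem 4, only the upper bound is needed. The zero vector has loss $1$, so we may assume $S\le nL$. Take $\omega^2=1+L/12$. The first two terms in Theorem 3 are $\lesssim\sqrt{S/(nL)}$. By (3), the third is $\lesssim Le^{-L/12}\sqrt{S/n}\lesssim\sqrt{S/(nL)}$. ∎

## References

- L. Baringhaus and R. Grübel (2022). Mixture representations of noncentral distributions. arXiv:2206.10236.
- R. J. Carroll and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83.
- J. Dedecker and B. Michel (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103.
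- J. Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
- J. Fan (1993). Adaptively local one-dimensional subproblems with application to a deconvolution problem. *Ann. Statist.* 21.
- Y. Han, J. Jiao and T. Weissman (2018). Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*. arXiv:1802.08405.
- Y. Han and K. Shiragur (2021). On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*. arXiv:2004.03166.
- J. Jiao, Y. Han and T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64. arXiv:1705.00807.
- Y. Ma and P. Yang (2025). Nonparametric inference on unlabeled histograms. arXiv:2511.05077.
- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
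- P. Rigollet and J. Weed (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8. arXiv:1806.10648.
- L. A. Stefanski and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics* 21.
- A. Teh and Y. Polyanskiy (2023). Comparing Poisson and Gaussian channels. *ISIT*.
- G. Valiant and P. Valiant (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
- Y. Wu and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

## Appendix A. Estimator Analysis

Extend the sample to an infinite i.i.d. sequence, so that $N_i$ and $\hat F$ are defined even when $M>n$. The counts $N_i\sim\mathsf{Poi}(\theta_i^2/2)$ are then independent. On the event $M>n$ the loss is $1$, and this event has probability at most $2/n$ by Chebyshev's inequality. Lemma 1 therefore gives
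$$\mathbb E\|\hat P_\omega-P^<\|_1\le\frac2n\Big(1+\|\mathbb E\hat F-F\|+\mathbb E\|\hat F-\mathbb E\hat F\|\Big). \tag{4}$$

### A.1 The Bias

Let $\theta\ge0$ and $N\sim\mathsf{Poi}(\theta^2/2)$. By Lemmas 2 and 3,
$$\mathbb EG_N=\mathbb ET_{\theta+Z}=\int H_{\theta+u}\,(D*\varphi)(u)\,du=\int H_{\theta+u/\omega}\,K(u)\,du .$$
Since $\int K=1$, identity (2) yields
$$\|\mathbb EG_N-H_\theta\|\le\int\big|(\theta+u/\omega)^2-\theta^2\big|\,|K(u)|\,du\lesssim\frac\theta\omega+\frac1{\omega^2}.$$
The case $\theta=0$ reads $\|G_0\|\lesssim\omega^{-2}$. Summing over the symbols and using $\sum_i\theta_i\le\sqrt{nS}$, we obtain
$$\|\mathbb E\hat F-F\|\lesssim\frac{\sqrt{nS}}\omega+\frac S{\omega^2}. \tag{5}$$

### A.2 The Fluctuation

We reduce to the counting function of independent Gaussian variables. The next lemma is the source of the exponent $1/3$.

**Lemma 4.** *Let $\mu_1,\dots,\mu_S\in\mathbb R$ and $Q\triangleq\sum_i(1+\mu_i^2)$. Then*
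$$\mathbb E\Big\|\sum_i\big(H_{\mu_i+Z_i}-\mathbb EH_{\mu_i+Z_i}\big)\Big\|\lesssim\sqrt{SQ}\wedge Q^{2/3}.$$

Given the counts, draw $Y_i$ independently with density $\varphi_{N_i}$. Then $\hat F-\mathbb E\hat F$ is the conditional expectation of $\sum_i(T_{Y_i}-\mathbb ET_{Y_i})$ given the counts. Jensen's inequality, Lemma 2 and the definition of $T_y$ give
$$\begin{aligned}\mathbb E\|\hat F-\mathbb E\hat F\|&\le\mathbb E\Big\|\sum_i\big(T_{\theta_i+Z_i}-\mathbb ET_{\theta_i+Z_i}\big)\Big\|\\&\le\int|D(u)|\;\mathbb E\Big\|\sum_i\big(H_{\theta_i+u+Z_i}-\mathbb EH_{\theta_i+u+Z_i}\big)\Big\|\,du .\end{aligned}$$
Apply Lemma 4 with $\mu_i=\theta_i+u$. Here $Q\le S+2n+2Su^2\le\beta n$, where $\beta\triangleq2(1+S/n)(1+u^2)\ge1$. Hence
$$\sqrt{SQ}\wedge Q^{2/3}\le\beta\big(\sqrt{nS}\wedge n^{2/3}\big)=\beta nv .$$
Integrating in $u$ with Lemma 3,
$$\mathbb E\|\hat F-\mathbb E\hat F\|\lesssim e^{\omega^2}\Big(1+\frac Sn\Big)nv . \tag{6}$$

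### A.3 Overall Performance

Substitute (5) and (6) into (4), and note that $1/n\le v$. This proves Theorem 3. ∎

## Appendix B. Minimax Lower Bound

We draw the parameters $\theta_i$ from densities that oscillate with unknown signs. The oscillation shifts the counting function but is almost invisible in the counts.

### B.1 The Prior

Let $w(t)\propto(\sin t/t)^6$ be normalized to a probability density. It is even and has a finite fourth moment.

**Lemma 5.** *Let $\Omega>6$ be an odd multiple of $\pi$, let $j\ge1$ be an integer, and let $a>0$. Put $\psi_j(t)\triangleq w(t-j)\cos\Omega t$ and $I_j\triangleq[j-\frac12,j+\frac12]$. Then:*

1. *$\int\psi_j(t)\,dt=\int t^2\psi_j(t)\,dt=0$;*
2. *$\sum_k\big|\int f_k(at)\psi_j(t)\,dt\big|\lesssim\exp\big(-(\Omega-6)^2/(4a^2)\big)$;*
3. *the function $\Delta_j(x)\triangleq\int_{|t|>x}\psi_j(t)\,dt$ satisfies $\int_{I_j}|\Delta_j(x)|\,dx\ge w(\frac12)/(2\Omega)$.*

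Let $m\triangleq\lceil\sqrt{n/S}\,\rceil$. Divide the symbols as evenly as possible into groups $A_m,\dots,A_{2m-1}$, some of which may be empty. Their sizes satisfy
$$S_j\triangleq|A_j|\le1+\sqrt{S^3/n}\le e^L .$$
Define $a>0$ by $a^2\sum_jS_j\int t^2w(t-j)\,dt=4n$. Each integral equals $j^2+\int t^2w(t)\,dt$, so
$$a^2\asymp\frac n{Sm^2},\qquad a\le2 . \tag{7}$$
Let $\gamma>1$ be an absolute constant to be chosen below. Let $\Omega$ be the least odd multiple of $\pi$ that is at least $6+2\gamma a\sqrt L$. Then
$$\frac{(\Omega-6)^2}{4a^2}\ge\gamma^2L,\qquad\Omega\le13+2\gamma a\sqrt L . \tag{8}$$

Draw independent uniform signs $\sigma_j$. Given the signs, draw the variables $t_i$ independently, with density
$$w(t-j)\,(1+\sigma_j\cos\Omega t)\qquad\text{for }i\in A_j .$$
This is a probability density by Lemma 5(1). Set
$$\theta_i\triangleq at_i,\qquad F\triangleq\sum_iH_{\theta_i},\qquad\Lambda\triangleq\sum_i\theta_i^2,\qquad p_i\triangleq\theta_i^2/\Lambda .$$
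Finally, given these variables, draw independent counts $N_i\sim\mathsf{Poi}(\theta_i^2/2)$, and let $M\triangleq\sum_iN_i$.

By Lemma 5(1), $\mathbb E[t_i^2\mid\sigma]$ does not depend on $\sigma$, so the $t_i^2$ are uncorrelated. For $i\in A_j$, the variable $t_i-j$ has marginal density $w$, whence
$$\operatorname{Var}(t_i^2)\le\int(2jt+t^2)^2w(t)\,dt\lesssim m^2 .$$
Using (7), we conclude that
$$\mathbb E\Lambda=4n,\quad\operatorname{Var}\Lambda\lesssim a^4Sm^2\lesssim n,\quad\mathbb EM=2n,\quad\operatorname{Var}M=2n+\tfrac14\operatorname{Var}\Lambda\lesssim n . \tag{9}$$

### B.2 Reduction to the Counting Function

Take any estimator based on $n$ samples, and let $r$ be its worst-case risk. We may assume that it takes values in $[0,\infty)^S$.

First, $r\gtrsim n^{-1/2}$. Indeed, let $\eta=1/(4\sqrt n)$ and consider $(\frac12-\eta,\frac12+\eta)$ and $(\frac12,\frac12)$, padded with zeros. Their sorted distance is $2\eta$. The Kullback–Leibler divergence between their $n$-fold products is at most $4n\eta^2=\frac14$, so the total variation distance is at most $\frac12$ by Pinsker's inequality. The two risks therefore sum to at least $\eta$.

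Now list $N_i$ copies of each symbol $i$ in uniformly random order. Given $\theta$ and $M$, this list is an i.i.d. sample of size $M$ from $P$. Let $\hat P$ be the estimator applied to its first $n$ entries, with $\hat P=0$ if $M<n$, and put $\hat F\triangleq\sum_iH_{\sqrt{4n\hat p_i}}$. By (2),
$$\|\hat F-F\|\le\|4n\hat P-\Lambda P^<\|_1\le4n\|\hat P-P^<\|_1+|\Lambda-4n| .$$
Taking expectations and using (9) with Chebyshev's inequality,
$$\mathbb E\|\hat F-F\|\le4n\big(r+\mathbb P(M<n)\big)+\sqrt{\operatorname{Var}\Lambda}\lesssim nr+\sqrt n\lesssim nr . \tag{10}$$

### B.3 Lower Bound on the Bayes Risk

Fix $j$ and $x\in I_j$. As in Assouad's method, we reveal everything outside the group $A_j$. Let $B\triangleq\#\{i\in A_j:|t_i|>x\}$, and let $\hat B$ be the point of $[0,S_j]$ nearest to
$$\hat F(ax)-\#\{i\notin A_j:|t_i|>x\}.$$
Then $|\hat F(ax)-F(ax)|\ge|\hat B-B|$. Moreover, $\mathbb E[\sigma_jB]=S_j\Delta_j(x)$.

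Given $\sigma_j$, the counts in $A_j$ are i.i.d. By Lemma 5(2) and (8), flipping $\sigma_j$ changes the law of one count by at most $Ce^{-\gamma^2L}$ in total variation, with $C$ absolute. It thus changes their joint law by at most $CS_je^{-\gamma^2L}\le Ce^{-(\gamma^2-1)L}$.

Apart from these counts, $\hat B$ depends only on variables that are independent of $(\sigma_j,(N_i)_{i\in A_j})$. Since $0\le\hat B\le S_j$, it follows that $|\mathbb E[\sigma_j\hat B]|\le CS_je^{-(\gamma^2-1)L}$. Consequently,
$$\mathbb E|\hat F(ax)-F(ax)|\ge\big|\mathbb E[\sigma_j(B-\hat B)]\big|\ge S_j\Big(|\Delta_j(x)|-Ce^{-(\gamma^2-1)L}\Big).$$

Because $\Omega\le13+4\gamma\sqrt L$ and $L\ge1$, a sufficiently large absolute constant $\gamma$ ensures $Ce^{-(\gamma^2-1)L}\le w(\frac12)/(4\Omega)$. Lemma 5(3) then gives
$$\int_{I_j}\mathbb E|\hat F(ax)-F(ax)|\,dx\gtrsim\frac{S_j}\Omega .$$
The intervals $I_j$ have disjoint interiors, and $2x\ge m$ on each of them. Summing over $j$ and using (7),
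$$\mathbb E\|\hat F-F\|=a^2\int_0^\infty\mathbb E|\hat F(ax)-F(ax)|\,2x\,dx\gtrsim\frac{a^2mS}\Omega\asymp\frac n{m\Omega}.$$
By (7) and (8), $m\Omega\lesssim m+am\sqrt L\lesssim1+\sqrt{nL/S}$. Comparing with (10) gives $r\gtrsim1\wedge\sqrt{S/(nL)}$, which proves Theorem 4. ∎

## Appendix C. Proof of Main Lemmas

### C.1 Proof of Lemma 1

The sequence $(q_j)$ is nonincreasing and eventually zero. The same formula applied to $F$ returns the $j$-th largest $p_i$, or zero when $j>S$. Hence
$$n\|\hat P-P^<\|_1\le\Big\|\sum_{j\ge1}\big|\mathbb 1(\hat F>j-\tfrac12)-\mathbb 1(F>j-\tfrac12)\big|\Big\| .$$
If the sum equals $k\ge1$ at $x$, then at least $k$ half-integers lie in the closed interval between $F(x)$ and $\hat F(x)$. Since $F(x)$ is an integer, $|\hat F(x)-F(x)|\ge k-\frac12\ge k/2$. ∎

### C.2 Proof of Lemma 2

Since $\mathbb EZ^{2k}=(2k)!/(2^kk!)$, the density of $Y$ is
$$\sum_kf_k(\theta)\varphi_k(y)=e^{-\theta^2/2}\varphi(y)\sum_k\frac{(\theta y)^{2k}}{(2k)!}=\frac{\varphi(y-\theta)+\varphi(y+\theta)}2 .$$
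This is the density of $\theta+Z$ multiplied by an independent uniform sign. ∎

### C.3 Proof of Lemma 3

Both $D*\varphi$ and $\omega K(\omega\,\cdot)$ have Fourier transform $\kappa(s/\omega)$. The function $h(s)\triangleq\kappa(s/\omega)e^{s^2/2}$ is supported on $[-\omega,\omega]$, where $|h|+|h^{(4)}|\lesssim\omega^4e^{\omega^2/2}$. Four integrations by parts give
$$(1+u^4)|D(u)|\le\int\big(|h|+|h^{(4)}|\big)\lesssim\omega^5e^{\omega^2/2}\lesssim e^{\omega^2}.$$
The claim follows because $(1+u^2)/(1+u^4)$ is integrable. ∎

### C.4 Proof of Lemma 4

For fixed $x>0$, the variables $\xi_i\triangleq H_{\mu_i+Z_i}(x)-H_{\mu_i}(x)$ are independent and take values in $\{0,\pm1\}$. Also, $\xi_i=0$ unless $\big|x-|\mu_i|\big|\le|Z_i|$. Put
$$V(x)\triangleq\sum_i\mathbb P\Big(\big|x-|\mu_i|\big|\le|Z|\Big),\qquad E(x)\triangleq\mathbb E\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big| .$$
The quantity to be bounded is $2\int_0^\infty xE(x)\,dx$. The triangle inequality gives $E\le2V$, and computing the variance gives $E\le\sqrt V$. By Fubini's theorem,
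$$\int_0^\infty V\le2S\,\mathbb E|Z|\le2S,\qquad\int_0^\infty x^2V\le\sum_i\Big(2\mu_i^2\,\mathbb E|Z|+\tfrac23\mathbb E|Z|^3\Big)\le2Q .$$
The Cauchy–Schwarz inequality now yields two bounds. First,
$$\int_0^\infty xE\le2\int_0^\infty xV\le4\sqrt{SQ}.$$
Second, for any $\rho>0$,
$$\int_0^\infty xE\le\int_0^\rho x\sqrt V+\frac2\rho\int_\rho^\infty x^2V\le\sqrt{2\rho Q}+\frac{4Q}\rho .$$
Taking $\rho=Q^{1/3}$ completes the proof. ∎

### C.5 Proof of Lemma 5

Let $z=t+\mathrm iy$ with $y\ge0$. From $|\sin z|\le e^y$ and $\sin z/z=\int_0^1\cos(sz)\,ds$, the entire function $w$ satisfies
$$|w(z)|\lesssim e^{6y}\big(1\wedge|t|^{-6}\big).$$
Let $g(z)$ be one of $1$, $z^2$ and $f_k(az)$. The last is bounded on horizontal strips by (1). In each case $g(z)w(z-j)e^{\mathrm i\Omega z}$ is entire and is $O(|t|^{-4})$ on the strip between $\mathbb R$ and $\mathbb R+\mathrm iy$. The real part of its integral over $\mathbb R$ is $\int g\psi_j$. Shifting the contour to $\mathbb R+\mathrm iy$ gives
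$$\Big|\int g(t)\psi_j(t)\,dt\Big|\lesssim e^{-(\Omega-6)y}\int|g(t+\mathrm iy)|\,\big(1\wedge|t-j|^{-6}\big)\,dt . \tag{11}$$

For part 1, take $g=1$ or $g=z^2$ in (11) and let $y\to\infty$.

For part 2, take $g(z)=f_k(az)$ and sum (11) over $k$. By (1), the sum is $\lesssim e^{-(\Omega-6)y+a^2y^2}$. Choose $y=(\Omega-6)/(2a^2)$.

For part 3, note that $\Delta_j'(x)=-\big(w(x-j)+w(x+j)\big)\cos\Omega x$, and that $\cos\Omega x$ vanishes at both ends of $I_j$. Integration by parts gives
$$\int_{I_j}|\Delta_j|\ge-\int_{I_j}\Delta_j(x)\sin\Omega x\,dx=\frac1\Omega\int_{I_j}\big(w(x-j)+w(x+j)\big)\cos^2\Omega x\,dx\ge\frac{w(\frac12)}{2\Omega}.$$
The last step uses $w(x-j)\ge w(\frac12)$ on $I_j$ and $\int_{I_j}\cos^2\Omega x\,dx=\frac12$. ∎
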